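# Universal communication against unrestricted systems: a classification of finite channel families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over which unknown channels can one communication system be as good as all computable systems? This question is answered for finite families of discrete memoryless channels governed by an individual state sequence. The systems have feedback and common randomness, deliver their message in order, and are evaluated at every time. Either every countable class of systems is matched by a single system with redundancy $O(n^{-1/4}\log^2 n)$, or finitely many computable systems force a constant loss of rate on every system. The families of the first kind are characterized exactly. If every input letter is needed for the capacity of some mixture of the channels, the characterization is single-letter and leaves three types: families in which knowledge of the state is worthless, generalized additive channels, and channels whose noise is visible to the receiver. In general, the last two conditions must hold on a sub-alphabet that preserves feedback capacity. Among nontrivial families with binary input and output, only those consisting of binary symmetric channels qualify. Over general binary channels, no system attains even a fixed positive fraction of the rate of every computable system.

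## I. Introduction

Suppose that the law of a channel changes arbitrarily from one symbol to the next, and that the transmitter and receiver have feedback and common randomness. A system is then judged by the rate it obtains on the channel sequence that actually occurs [2], [3]. Different systems favor different sequences, and it is not clear that any system deserves to be called the best.

Lomnitz and Feder [1] addressed this difficulty, in the manner of Ziv and Lempel [4], by competing with a restricted class. For the modulo-additive channel they constructed a system that is asymptotically as good as every iterated block code. Misra and Weissman [5] enlarged the class to finite-state systems with feedback, for the same channel. Lomnitz and Feder later showed how to adapt the input distribution [6], and competed with block codes over all channels with fading memory [7]. Merhav [8] gave individual-sequence bounds for finite-state decoders. Langberg and Sabag [9] studied the loss relative to a system that knows the states in advance.

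In source coding the competitor does not need to be restricted to blocks or finite memory. Two codes can be merged at the cost of one bit, and by Kolmogorov's invariance theorem [10] one code is within a constant of every computable code. The paper [1] asks which channels and which reference classes permit universality. A basic form of this question is: **for which channels does communication have an invariance theorem?**

Merging is known to be possible when the input distribution is held fixed. Decoders for a given random code can be merged [11], [12], and so can rate functions for a given prior [13, Eq. (9)]. For the modulo-additive channel, the correspondence between rate functions and source codes [1], [13] essentially gives a positive answer. These results do not apply to two systems that excite the channel differently.

This paper answers the question for every finite family of discrete memoryless channels, with in-order delivery and with the rate evaluated at every time. The main contribution is the converse. Apart from two cases in which the decoder has nothing to learn, the channel must have an additive structure on the input letters that matter. Universality fails for the product channel $y=x\cdot s$. It also fails for the channel with errors and erasures, although the uniform prior is optimal there for every state distribution. Over such channels, some restriction of the reference class, such as the one made in [1] and [7], is unavoidable.

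Section II explains the obstacles to merging, and Section III outlines the results. Section IV contains the definitions. The classification is stated and proved in Section V. Section VI shows how large the loss can be, and Section VII discusses the assumptions.

## II. Motivation

Let us see informally why two communication systems may be impossible to merge.

The first obstacle is that the input determines what is learned. Over the binary channel $y=x\cdot s$, sending $1$ reveals the state and sending $0$ does not. If later states are functions of earlier ones, a competitor gains by sending extra ones. If they are not, it loses. A universal system must choose before it knows which case holds. A related difficulty, that of losing track of a policy which one is not following, appears in online learning [14].

The second obstacle remains even when all inputs reveal the same information. Consider a binary channel that may pass, flip or erase each symbol. Suppose that the flips in an initial period look random, but are later spelled out by the pattern of erasures. A competitor that placed message bits in the initial period recovers them late, at no cost. Those bits are useful only if they are the ones the receiver needs when the revelation comes. The time of the revelation is unknown, so the transmitter cannot tell which bits to place there.

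Neither obstacle arises in the modulo-additive channel. Every input reveals the noise, and under the optimal prior the output alone reveals nothing about it. The results below show that these two obstacles account for the general picture.

## III. Overview of the main results

Theorem 1 states that the following are equivalent: any two systems can be merged, all computable systems can be merged, and the family has one of three explicit structures.

The converse passes through a finite-dimensional identity. If systems can be merged, then every full-support distribution of the current state has a *greedy* input prior. This is a prior that is optimal however the future depends on the current state, and for which late decoding gains nothing. To prove it, a test channel separates the present from the future by a filler of unknown length. The inputs already sent have bounded entropy, so they cannot be informative about the part of the message that is due after every possible filler.

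The identity is then shown to force the structure. Unless knowledge of the state is worthless, all letters used by greedy priors reveal the same information about it. Moreover, either the optimal output distribution is independent of the state distribution, or the output alone contains all of that information.

For the direct part (Theorem 2), the minimax theorem replaces each competitor by a rule that depends only on past noise. These rules can all be followed in parallel and combined by exponential weighting. Rateless coding converts the score of the combined rule into decoded bits.

Theorem 3 shows that over general binary channels, the best attainable fraction of the competitors' rates is zero.

## IV. Channel model and definitions

### A. Notation and channel model

Logarithms are base 2, $x^n=(x_1,\dots,x_n)$, and $u_+=\max(u,0)$. The mutual information of a prior $Q$ over a channel $W$ is $I(Q,W)$.

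A *family* is a collection of channels $W_s(y|x)$, $s\in\mathcal S$, where $\mathcal X,\mathcal Y,\mathcal S$ are finite. Outputs that can never occur are discarded. The family is known. At time $t$ the channel $W_{s_t}$ is used, where $s_1,s_2,\dots$ is fixed in advance and unknown.

Let $\Delta$ be the set of distributions on $\mathcal S$, and let $\Delta^\circ$ contain those with full support. For $\lambda\in\Delta$, the mixture $W_\lambda=\sum_s\lambda_sW_s$ has capacity $C(\lambda)$. Its capacity-achieving output distribution $P_\lambda$ is unique, hence continuous in $\lambda$, and [15, §4.5]

$$C(\lambda)=\max_x D\big(W_\lambda(\cdot|x)\,\|\,P_\lambda\big).\tag{1}$$

In particular, $P_\lambda$ has full support when $\lambda\in\Delta^\circ$. The posterior of the state is denoted

$$\lambda_{x,y}(s)=\lambda_sW_s(y|x)/W_\lambda(y|x).$$

Terms of probability zero are omitted from sums.

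### B. Competitive universality

**Definition 1 (System).** The message $M=(M_1,M_2,\dots)$ consists of independent fair bits, and $\Omega$ is independent common randomness. The input $X_t$ is a function of $(M,\Omega,Y^{t-1})$. At every time $n$, the decoder outputs a finite bit string as a function of $(\Omega,Y^n)$. Let $L_n$ be the length of the longest common prefix of this string and $M$. The *good-put* of the system $A$ is $G_A(s^n)=\mathbb E L_n$.

A system is *computable* if its encoder and decoder are given by always-halting programs, with $\Omega$ a sequence of fair bits. There are countably many such systems.

**Definition 2 (Universality).** A system $U$ *$\delta$-dominates* $A$ if, for every infinite state sequence,

$$\limsup_{n\to\infty}\frac{G_A(s^n)-G_U(s^n)}{n}\le\delta.$$

A class of systems *admits universality* if, for every $\delta>0$, some system $\delta$-dominates all of its members.

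This definition is lenient toward $U$, which strengthens the converse. The direct part will also provide reliability and uniform convergence.

The following standard bounds are proved in Appendix A. They also apply when the states are random and independent of $(M,\Omega)$.

**Lemma 1.** *For every system:*

1. *$H(M^b|\Omega,Y^n)\le\mathbb E(b-L_n)_++\log(b+1)$ for every integer $b\ge0$.*
2. *$\mathbb EL_n\le I(M^a;Y^n|\Omega)+\log(a+1)+1$ for every integer $a\ge n\log|\mathcal Y|$.*
3. *Suppose the channel is a fixed sequence of $n$ memoryless channels from a given finite set, with capacities summing to $r$. Then $\mathbb E(L_n-r)_+=O(\sqrt n)$, uniformly over systems and sequences.*

### C. Three types of families

For a pair $(x,y)$ that is possible in some state, define its *noise* to be the normalized likelihood vector

$$z(x,y)=\left(\frac{W_s(y|x)}{\sum_{s'}W_{s'}(y|x)}\right)_{s\in\mathcal S}.$$

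The noise contains exactly what the pair reveals about the state. For $y=x+s$, it is the point mass at $y-x$.

Two input letters are *equivalent* if, in every state, they give the noise the same distribution. This is Blackwell's equivalence of experiments [16].

**Definition 3.** A family is

- *flat* if $C(\lambda)=\sum_s\lambda_sC(W_s)$ for all $\lambda$, where $C(W_s)$ is the capacity of $W_s$;
- *of additive type* if all input letters are equivalent and $P_\lambda$ does not depend on $\lambda$;
- *of fading type* if all input letters are equivalent and $z(x,y)$ depends only on $y$.

Erasure channels form a flat family. Modulo-additive channels, with deterministic or random noise, are of additive type. Any family whose output includes the state is of fading type.

### D. Feedback capacity and greedy priors

A *code tree* of depth $k$ specifies each of $k$ inputs as a function of the preceding outputs. If the states have law $\mu$ on $\mathcal S^k$, the map from code trees to output sequences is a finite channel. Denote its capacity by $F(\mu)$. This function is continuous, equals $C$ when $k=1$, and is zero when $k=0$. Given $(M,\Omega)$, an encoder is a code tree. Lemma 1 therefore gives, for $\mu$ on $\mathcal S^n$,

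$$\mathbb E_\mu G_A(S^n)\le F(\mu)+O(\log(n+1)).\tag{2}$$

**Definition 4.** A sub-alphabet $\Xi\subseteq\mathcal X$ is *sufficient* if restricting the inputs to $\Xi$ leaves $F(\mu)$ unchanged for every $k$ and $\mu$. The family is *irredundant* if deleting any one input letter lowers $C(\lambda)$ for some $\lambda$.

A *continuation* is a stochastic kernel $K$ from $\mathcal S$ to $\mathcal S^k$, for some $k\ge0$. The empty continuation, with $k=0$, is denoted $K_0$. Write $\lambda\circ K$ for the joint law on $\mathcal S^{k+1}$, and $\lambda K$ for the law of its last $k$ coordinates. For $\lambda\in\Delta^\circ$, put

$$g_K(x)=\sum_yW_\lambda(y|x)F(\lambda_{x,y}K),\qquad B_K(Q)=I(Q,W_\lambda)+\sum_xQ(x)g_K(x).$$

Thus $B_K(Q)$ is the value of using $Q$ now, decoding immediately, and continuing optimally.

**Lemma 2.** *Let $(X,Y)$ have law $Q(x)W_\lambda(y|x)$. Given $(X,Y)=(x,y)$, let $Y'$ have the optimal output distribution for $F(\lambda_{x,y}K)$. Then*

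$$F(\lambda\circ K)\ge B_K(Q)+I(X;Y'|Y).\tag{3}$$

*Proof.* Draw $X\sim Q$. Independently, for each $(x,y)$, draw a tree $T_{x,y}$ from an optimal distribution for $F(\lambda_{x,y}K)$. Let $T$ be the tree that sends $X$ and then follows $T_{X,Y}$. By the chain rule,

$$I(T;Y,Y')=I(X;Y)+I(X;Y'|Y)+I(T;Y'|X,Y).$$

The last term equals $\sum_xQ(x)g_K(x)$. ∎

**Definition 5.** A prior $Q$ is *greedy* for $\lambda\in\Delta^\circ$ if $B_K(Q)=F(\lambda\circ K)$ for every continuation $K$.

Taking $K=K_0$ shows that a greedy prior achieves $C(\lambda)$.

## V. The classification

### A. Statement and consequences

**Theorem 1.** *For every finite family, the following are equivalent.*

- *(a) Every pair of systems admits universality.*
- *(b) The class of computable systems admits universality.*
- *(c) Every countable class of systems admits universality.*
- *(d) Every $\lambda\in\Delta^\circ$ has a greedy prior.*
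- *(e) The family is flat, or its restriction to some sufficient sub-alphabet is of additive type or of fading type.*

*If these conditions fail, there are $\delta>0$ and finitely many computable systems such that no system $\delta$-dominates them all.*

When the conditions hold, universality holds in a stronger sense.

**Theorem 2.** *Assume (e). For any systems $A_1,A_2,\dots$ and any $\epsilon>0$, there is a system $U$ with the following property. For every state sequence, with probability at least $1-\epsilon$, it never outputs a wrong bit, and at every time $n$ it has decoded at least*

$$\max_{j\le n}G_{A_j}(s^n)-c\,n^{3/4}\log^2(n+1)$$

*bits. The constant $c$ depends only on the family and on $\epsilon$.*

Call a family *universal* if it satisfies the conditions of Theorem 1. In an irredundant family only $\mathcal X$ itself is sufficient, which gives a single-letter criterion.

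**Corollary 1.1.** *An irredundant family is universal if and only if it is flat, of additive type, or of fading type.*

**Corollary 1.2.** *Suppose that $\mathcal X=\mathcal Y$, that the family contains two different channels, and that some state has positive capacity.*

1. *If the alphabet is binary, the family is universal if and only if all its channels are binary symmetric.*
2. *If the channels are distinct deterministic maps $f_s$, one of which is a bijection, the family is universal if and only if the table $f_s(x)$ is a Latin rectangle. That is, all the maps are bijections and no two agree at any input.*

The systems of [1] are designed for a given transmission length. This freedom does not help if the channel can become useless.

**Corollary 1.3.** *Suppose $C(\lambda_0)=0$ for some $\lambda_0\in\Delta$. Then condition (b) is unchanged if $G_U(s^n)$ in Definition 2 is replaced by $G_{U_n}(s^n)$, with a separate system $U_n$ for each $n$.*

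Corollaries 1.2 and 1.3 are proved in Appendix D.

**Example 1.** The product channel $y=x\cdot s$ of [1, Example 1] is not universal, by Corollary 1.2.

**Example 2.** Let the input be binary and the states be *pass*, *flip* and *erase*. The family is irredundant. It is not flat, since the equal mixture of pass and flip has capacity zero. It is not of additive type, since pass and erase have different output distributions. It is not of fading type, since $z(0,0)\ne z(1,0)$. Hence it is not universal, although each of its two-state subfamilies is.

The implications from (c) to (a) and (b) are immediate. Theorem 2 gives (e)⇒(c), with $\delta=\epsilon\log|\mathcal Y|$, because $G_A(s^n)\le n\log|\mathcal Y|+o(n)$. Each of (a) and (b) implies that every finite set of computable systems admits universality. For (a), merge the systems one at a time, noting that the losses add. It therefore remains to prove that failure of (d) gives the last assertion of Theorem 1, that (d) implies (e), and Theorem 2.

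### B. Reverse part

Suppose that $\lambda\in\Delta^\circ$ has no greedy prior. The functions $F(\lambda\circ K)-B_K(Q)$ are nonnegative and continuous in $Q$, and have no common zero. By compactness, there are a finite set $\mathcal K$ of continuations, containing $K_0$, and a number $\gamma>0$ such that

$$\text{for every }Q\text{ there is }K\in\mathcal K\text{ with }B_K(Q)\le F(\lambda\circ K)-\gamma.\tag{4}$$

Some state $s_*$ has capacity $c_0>0$, since otherwise $F\equiv0$ and every prior is greedy.

Let $\bar k$ be the largest length of a continuation in $\mathcal K$, and let $J=\lceil4\log|\mathcal X|/\gamma\rceil$. Starting from $\kappa_0=\alpha_0=0$, choose integers recursively so that

$$\kappa_j>\kappa_{j-1},\qquad c_0\kappa_j\ge\alpha_{j-1},\qquad\alpha_j=\big\lceil(2+\kappa_j+\bar k)\log|\mathcal Y|\big\rceil.$$

For $K\in\mathcal K$, $1\le j\le J$ and a large integer $m$, the *test channel* $(K,j)$ begins with a fixed state prefix of length at most $\sqrt m$. The prefix is common to all the test channels. It is followed by three phases:

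- **Phase I:** $m$ independent states $S_1,\dots,S_m$ with law $\lambda$.
- **Phase II:** $\kappa_jm$ repetitions of $s_*$.
- **Phase III:** $m$ conditionally independent blocks, the $i$-th drawn from $K(\cdot|S_i)$.

Put $R_{K,j}=F(\lambda\circ K)+c_0\kappa_j$, and let $L$ denote $L_n$ at the end of the test channel.

**Lemma 3.** *For all sufficiently large $m$, for every prefix and every system, some test channel has $\mathbb EL<m(R_{K,j}-\gamma/4)$. This holds even if each test channel is given its own decoder.*

*Proof.* Suppose that $\mathbb EL\ge m(R_{K,j}-\gamma/4)$ in all the test channels. All error terms below are uniform over systems and prefixes.

Let $a_j=\alpha_jm$. Let $\mathbf X=(X_1,\dots,X_m)$ be the inputs of phase I, and let $\bar Q$ be the average of their distributions. Let $\mathcal G_j$ consist of $\Omega$ and all outputs through the first $\kappa_jm$ symbols of phase II. These observations increase with $j$. The joint law of $(M,\mathbf X,\mathcal G_j)$ is the same in all test channels $(K,j')$ with $j'\ge j$.

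*The early bits are decoded during the filler.* The test channel $(K_0,j)$ is a sequence of memoryless channels. Its total capacity $r$ satisfies

$$a_{j-1}\le mR_{K_0,j}\le r\le mR_{K_0,j}+o(m).$$

By Lemma 1(3),

$$\mathbb E(a_{j-1}-L)_+\le\mathbb E(r-L)_+=r-\mathbb EL+\mathbb E(L-r)_+\le\gamma m/4+o(m).$$

Lemma 1(1) then gives, for every $j$,

$$H(M^{a_{j-1}}|\mathcal G_j)\le\gamma m/4+o(m).\tag{5}$$

*For some filler, phase I says little about the bits that are due.* The numbers $h_j=H(\mathbf X|M^{a_j},\mathcal G_j)$, $0\le j\le J$, are nonincreasing and lie in $[0,m\log|\mathcal X|]$. Fix $j$ with $h_{j-1}-h_j\le\gamma m/4$. The chain rule and (5) yield

$$\begin{aligned}I(M^{a_j};\mathbf X|\mathcal G_j)&\le H(M^{a_{j-1}}|\mathcal G_j)+H(\mathbf X|M^{a_{j-1}},\mathcal G_j)-h_j\\&\le\gamma m/2+o(m).\end{aligned}\tag{6}$$

*The remaining information is bounded by $B_K$.* Choose $K$ by applying (4) to $\bar Q$, and consider the test channel $(K,j)$. The usual converse for memoryless channels with feedback, together with concavity in the prior, gives

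$$I(M;\mathcal G_j)\le mI(\bar Q,W_\lambda)+c_0\kappa_jm+o(m).\tag{7}$$

Let $\mathbf Y'$ be the outputs of phase III. Given $M$, $\Omega$ and the outputs observed so far, the inputs are determined, and the likelihood of the states factors over $i$. Hence, at the start of block $i$, the states of that block have conditional law $\lambda_{X_i,Y_i}K$. This law is a function of $(\mathbf X,\mathcal G_j)$, and the message affects the block only through a code tree. The chain rule over the blocks gives

$$I(M;\mathbf Y'|\mathbf X,\mathcal G_j)\le\sum_{i=1}^m\mathbb EF(\lambda_{X_i,Y_i}K)=m\sum_x\bar Q(x)g_K(x).\tag{8}$$

The information $I(M^{a_j};\mathcal G_j,\mathbf Y')$ is at most the sum of the left sides of (6), (7) and (8). The choice of $\alpha_j$ allows Lemma 1(2) to be applied with $a=a_j$. Thus

$$\mathbb EL\le m\big(B_K(\bar Q)+c_0\kappa_j+\gamma/2\big)+o(m)\le m(R_{K,j}-\gamma/2)+o(m),$$

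a contradiction for large $m$. ∎

A system designed for $(K,j)$ does better. Symbol $i$ of phase I and block $i$ of phase III together form one use of a code-tree channel with capacity $F(\lambda\circ K)$. These $m$ uses are independent. Phase II is a memoryless channel with capacity $c_0$. Two ordinary block codes therefore give $\mathbb EL\ge m(R_{K,j}-\gamma/8)$ for large $m$.

Since a fixed gap to capacity is allowed, each code can consist of a fixed inner code and a Gilbert–Varshamov outer code found by exhaustive search. The codes are then computable even if the channel probabilities are not.

Now divide time into episodes $(N_i,N_{i+1}]$, where $N_1$ is large and

$$m_i=N_i^2,\qquad N_{i+1}=N_i+(1+\kappa_J+\bar k)m_i.$$

In episode $i$, the computable system $A_{K,j}$ restarts from the first message bit and uses the codes above with $m=m_i$. It keeps its decoded output until the episode ends.

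Given any system $U$, construct a state sequence one episode at a time. With the first $N_i$ states fixed, Lemma 3 supplies a test channel on which $A_{K,j}$ exceeds $U$ by at least $\gamma m_i/8$ on average. Choose a realization with at least this gap, and pad it to length $N_{i+1}$. Some pair $(K,j)$ is chosen infinitely often. For this pair,

$$\limsup_n\frac{G_{A_{K,j}}(s^n)-G_U(s^n)}n\ge\frac{\gamma}{8(2+\kappa_J+\bar k)}.$$

The right side is positive and does not depend on $U$. This proves the last assertion of Theorem 1 whenever (d) fails.

The reverse part is completed by the following lemma, proved in Appendix B.

**Lemma 4.** *Condition (d) implies condition (e).*

### C. Direct part

An *action* at time $t$ consists of a prior $Q$ and a decoding metric $\phi$ such that

$$\frac1{t+1}\le\phi(x,y)\le t+1,\qquad\sum_xQ(x)\phi(x,y)\le1\quad\text{for all }y.$$

A *rule* assigns to each past $(x^{t-1},y^{t-1})$ a finitely supported distribution over actions. To follow a rule, one draws an action $(Q_t,\phi_t)$ and then draws $X_t\sim Q_t$. Put

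$$\Lambda_n=\sum_{t\le n}\log\phi_t(X_t,Y_t).$$

The next lemma adapts the iterated rateless scheme of [1], [3], [13] to priors that depend on the past. It is proved in Appendix C.

**Lemma 5.** *For every rule there is a system whose inputs follow the rule, with the following property. For every state sequence, with probability at least $1-\epsilon/3$, it never errs and has decoded at least $\Lambda_n-O(\sqrt n\log^{3/2}(n+1))$ bits at every time $n$.*

Each $\theta\in\Delta$ has a nearly optimal action. Let $Q$ achieve $C(\theta)$, and let $\phi_0(x,y)=W_\theta(y|x)/P_\theta(y)$, with $\phi_0=1$ where $P_\theta(y)=0$. With $\eta=1/(t+1)$, set

$$\phi=(1-\eta)\min(\phi_0,1/\eta)+\eta.$$

Then $(Q,\phi)$ is an action, and

$$\log\phi\ge\log\phi_0-2\eta(1+\phi_0).\tag{9}$$

Under $Q$ and $W_\theta$, one has $\mathbb E\log\phi_0=C(\theta)$ and $\mathbb E\phi_0\le|\mathcal Y|$. Hence $\mathbb E\log\phi\ge C(\theta)-O(1/t)$.

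*Flat families.* Use this action at all times, with $\theta$ uniform. In state $s$,

$$\mathbb E_s\log\phi_0\le I(Q,W_s)\le C(W_s).$$

By flatness, the two ends have the same average over $s$, so they are equal for each $s$. By (9), the expected increment of $\Lambda$ at time $t$ is at least $C(W_{s_t})-O(1/t)$. By (2), every system has $G_A(s^n)\le\sum_tC(W_{s_t})+O(\log(n+1))$. Hoeffding's inequality, a union bound over $n$, and Lemma 5 prove Theorem 2 in this case.

*Additive and fading types.* Restrict the inputs of $U$ to the sufficient sub-alphabet. This does not change $F$, so (2) still applies to unrestricted competitors. The proof has four steps.

**1) A bound on feedback capacity.** Since the letters are equivalent, the noises $Z_t=z(X_t,Y_t)$ are independent given the states, with laws that do not depend on the encoder. Let $\mathcal Z$ be their finite alphabet. Given $X_t=x$ and $Z_t=z$, the output has a law $V(y|x,z)$ that does not depend on the state.

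Suppose the states have law $\mu$, and a random code tree $T$ is used. The posterior $\theta_t$ of $S_t$ given $(T,Y^{t-1})$ is a function of $Z^{t-1}$ alone. For the additive type, with common output distribution $P$, equation (1) gives

$$I(T;Y_t|Y^{t-1})\le\mathbb ED\big(W_{\theta_t}(\cdot|X_t)\,\|\,P\big)\le\mathbb EC(\theta_t).$$

For the fading type, $\theta_t$ is a function of $Y^{t-1}$, so $I(T;Y_t|Y^{t-1})\le\mathbb EC(\theta_t)$ by the definition of capacity. In both cases,

$$F(\mu)\le\sum_{t\le n}\mathbb EC(\theta_t).\tag{10}$$

**2) Replacing a competitor by a function of the noise.** The *score vector* of an action is

$$v(z)=\sum_{x,y}Q(x)V(y|x,z)\log\phi(x,y).$$

Let $\mathcal V_t$ be the convex hull of the score vectors available at time $t$. It is compact, and each of its points is realized by a random choice among finitely many actions. A *strategy* $\pi$ chooses $v_t\in\mathcal V_t$ as a function of $z^{t-1}$. Its score is $\Sigma_\pi(z^n)=\sum_{t\le n}v_t(z_t)$.

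Fix $j$ and $n$. For any $\mu$, consider the strategy that uses the action associated with $\theta_t$. By (9), (10) and (2), its expected score is at least $\mathbb E_\mu G_{A_j}(S^n)-O(\log(n+1))$.

The strategies of length $n$ form a compact convex set, and the expected difference is affine in each of $\pi$ and $\mu$. The minimax theorem therefore supplies one strategy $\pi_{j,n}$ such that

$$\mathbb E_{s^n}\Sigma_{\pi_{j,n}}(Z^n)\ge G_{A_j}(s^n)-O(\log(n+1))\qquad\text{for every }s^n.\tag{11}$$

**3) From expectation to high probability.** This step is a blowing-up argument [17]. Fix $s^n$, and let $E$ be the set of noise sequences on which $\pi_{j,n}$ scores at least its expectation minus one. Scores are bounded in absolute value by $n\log(n+1)$, so

$$\Pr(E)\ge\frac1{2n\log(n+1)+1}.$$

Let $d$ be the Hamming distance from $Z^n$ to $E$. McDiarmid's inequality [18] bounds the probability that $d$ deviates from its mean by $u$, in either given direction, by $e^{-2u^2/n}$. The lower tail implies $\mathbb Ed=O(\sqrt{n\log(n+1)})$. The upper tail then gives an integer $r_n=O(\sqrt{n\log(n+1)})$, independent of $j$ and $s^n$, such that

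$$\Pr(d>r_n)\le\frac{\epsilon}{3n^2(n+1)}.$$

Define an *expert* for every $n$, every $j\le n$, and every list of at most $r_n$ substitutions in a word of $\mathcal Z^n$. The expert applies $\pi_{j,n}$ to the past noise after making these substitutions. After time $n$ it uses $\phi\equiv1$.

If the substitutions move $Z^n$ into $E$, the expert's actual score differs from the score of the edited word by at most $2r_n\log(n+1)$. By (11) and a union bound, the following holds with probability at least $1-\epsilon/3$. For every $n$ and $j\le n$, one of the experts associated with $(j,n)$ has score at time $n$ at least

$$G_{A_j}(s^n)-O\big(\sqrt n\log^{3/2}(n+1)\big).\tag{12}$$

**4) Combining the experts.** Give each expert of horizon $n$ the weight

$$w_n=\big[n^2(n+1)(n|\mathcal Z|+1)^{r_n}\big]^{-1}.$$

The weights sum to at most one, and $\ln(1/w_n)=O(\sqrt n\log^{3/2}(n+1))$.

During the epoch $2^i\le t<2^{i+1}$, let $\beta=2^{-i/4}$. Choose $v_t$ as the average of the experts' vectors, with weights proportional to $w_n e^{\beta\sigma}$, where $\sigma$ is the expert's score so far in the epoch. This average lies in $\mathcal V_t$ and depends only on past noise, so it defines a rule.

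Single-step scores in this epoch lie in $[-(i+1),i+1]$. By the standard bound for exponential weighting [19, Ch. 2], at any time in the epoch the shortfall within the epoch, relative to an expert of horizon $n$, is at most

$$\frac{\ln(1/w_n)}\beta+\frac{\beta\,2^i(i+1)^2}{2}.$$

Summing over $i\le\log n$ gives $O(n^{3/4}\log^2(n+1))$.

Finally, $\Lambda_n-\sum_{t\le n}v_t(Z_t)$ is a martingale with increments bounded by $2\log(t+1)$. By Azuma's inequality and a union bound, it is $O(\sqrt n\log^{3/2}(n+1))$ in absolute value for all $n$, with probability at least $1-\epsilon/3$. Together with (12) and Lemma 5, this proves Theorem 2 and completes the proof of Theorem 1. ∎

## VI. The loss over general binary channels

When a family is not universal, one might hope to attain a fixed fraction of every competitor's rate. This too can be impossible.

**Theorem 3.** *Let the family consist of the four maps from $\{0,1\}$ to itself, and let $J$ be a power of two. There are $J$ computable systems, using neither feedback nor randomness, with the following property. For every system $U$, there are a state sequence and one of these systems, $A$, such that along an infinite sequence of times,*

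$$G_A(s^n)\ge\frac n9-o(n),\qquad G_U(s^n)\le\frac n{9J}+o(n).$$

*Proof.* Let $m$ be a large multiple of $8J$. Repeating the rows of a Hadamard matrix gives words $u^{(1)},\dots,u^{(J)}\in\{0,1\}^m$ at pairwise distance $m/2$.

There is a binary $(m/8)\times m$ matrix $\Gamma$ in which every $m/4$ columns have rank at least $m/8-8$. Indeed, a failure requires nine independent vectors that annihilate such a set of columns. For a uniformly random matrix, this has probability at most $2^m2^{9m/8}2^{-9m/4}<1$. A suitable matrix can therefore be found by exhaustive search.

In test channel $j$, the first $m$ states $f_1,\dots,f_m$ are independent uniform maps. The next $m/8$ states add, modulo 2, the noise vector $\Gamma\xi$, where $\xi_i=f_i(u_i^{(j)})$. System $j$ first sends $u^{(j)}$, so its receiver observes $\xi$. It then delivers $m/8$ uncoded bits without error.

For any system $U$, the first $m$ outputs are independent of the message. Its first $m$ inputs are at distance less than $m/4$ from at most one of the words, and their law does not depend on $j$. Choose $j$ for which this event has probability at most $1/J$.

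Outside this event, at least $m/4$ coordinates of $\xi$ remain independent and uniform given $(M,\Omega,Y^m)$. Hence

$$H(\Gamma\xi|M,\Omega,Y^m)\ge(1-1/J)(m/8-8).$$

Given the same variables, the last $m/8$ outputs determine $\Gamma\xi$. It follows that

$$I(M;Y^{9m/8}|\Omega)\le\frac m8-H(\Gamma\xi|M,\Omega,Y^m)\le\frac m{8J}+8.$$

A fixed prefix of length at most $\sqrt m$ adds at most $\sqrt m$ to this bound. By Lemma 1(2), some realization gives $U$ a good-put of at most $m/(8J)+o(m)$. Concatenating episodes as in Section V-B, with $m_i=8JN_i^2$ and $N_{i+1}=N_i+9m_i/8$, completes the proof. ∎

## VII. Discussion and extensions

### A. The choice of reference class

Every family considered here has fading memory, so iterated block codes can always be matched [7]. Theorem 1 identifies the families for which the reference class can be enlarged to all computable systems. For the other families, a system must give up rate on some sequences to gain it on others, even among finitely many computable alternatives. The arbitrariness of the target rate discussed in [1] is then a property of the channel.

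### B. Assumptions and remaining questions

**Redundant letters.** Theorem 1 needs no regularity assumption, but sufficiency of a sub-alphabet involves all block lengths. Whether it has a single-letter description for families that are not irredundant is left open.

**Order and horizon.** In-order delivery is the convention of [1], and Lemma 3 relies on it. The classification may differ if the receiver can deliver any subset of the bits. It may also differ if the horizon is known and every mixture has positive capacity. The obstacle in Theorem 3 is a bound on mutual information and does not depend on the order of delivery.

**Resources.** The system of Theorem 2 uses full output feedback. It is not claimed to be efficient or computable, and its redundancy is not claimed to be optimal.

## VIII. Conclusion

For finite channel families, with in-order delivery evaluated at every time, merging two systems is possible in general exactly when merging countably many is. This happens exactly when greedy input selection with immediate decoding is always optimal. For irredundant families, only flat, additive-type and fading-type channels have this property. In particular, the modulo-additive channel is the only nontrivial channel with binary input and output over which communication has an invariance theorem.

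## Appendix

### A. Proof of Lemma 1

Given $\Omega$, $Y^n$ and $\min(L_n,b)$, all but $(b-L_n)_+$ of the first $b$ message bits are known. The last conditioning variable takes at most $b+1$ values. This proves (1).

For each value of $\Omega$, the decoder has at most $|\mathcal Y|^n$ possible outputs. Thus $\Pr(L_n\ge\ell)\le|\mathcal Y|^n2^{-\ell}$, and $\mathbb E(L_n-a)_+\le1$. Applying part (1) with $b=a$ proves (2).

Part (3) is the strong converse with feedback [20]. Let $W^{(t)}$ be the channel at time $t$, let $P^{(t)}$ be its optimal output distribution, and put

$$\imath=\sum_t\log\frac{W^{(t)}(Y_t|X_t)}{P^{(t)}(Y_t)}.$$

If the outputs were drawn from $\prod_tP^{(t)}$ independently of the message, the event $L_n\ge\ell$ would have probability at most $2^{-\ell}$. A change of measure gives

$$\Pr(L_n\ge\ell,\ \imath\le\ell-u)\le2^{-u}.$$

The increments of $\imath$ are bounded, and their conditional means are at most the respective capacities. Taking $\ell=\lceil r+2u\rceil$ and using Azuma's inequality yields

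$$\Pr(L_n\ge r+2u)\le2^{-u}+e^{-c'u^2/n}$$

for a constant $c'>0$. Integration over $u$ proves (3). ∎

### B. Proof of Lemma 4

Assume (d), and assume the family is not flat. Let $\mathcal Q(\lambda)$ be the set of greedy priors for $\lambda$. It is convex, because each $B_K$ is concave and bounded above by $F(\lambda\circ K)$. By continuity, if $\lambda_i\to\lambda$ in $\Delta^\circ$, $Q_i\in\mathcal Q(\lambda_i)$ and $Q_i\to Q$, then $Q\in\mathcal Q(\lambda)$.

A greedy prior $Q$ maximizes both $I(\cdot,W_\lambda)$ and $B_K$. Differentiating along a transfer of mass between two letters in its support shows that

$$g_K\text{ is constant on the support of }Q,\text{ for every }K.\tag{13}$$

**Step 1: Some continuation value is not a polynomial.** Choose a segment $\lambda^p=(1-p)\lambda^0+p\lambda^1$ in $\Delta^\circ$ on which $C$ is not affine. For $k=1,2$, define

$$\psi_k(p)=F\big((1-p)(\lambda^0)^{\otimes k}+p(\lambda^1)^{\otimes k}\big).$$

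Suppose both are polynomials. Then $\psi_1(p)=C(\lambda^p)$ has degree $d\ge2$. Write $w_p=W_{\lambda^p}(y|x)$. For $x$ in the support of a prior that is greedy for $\lambda^p$, Definition 5 and (13) give

$$\psi_2(p)-\psi_1(p)=\sum_yw_p\,\psi_1(pw_1/w_p).\tag{14}$$

For each $y$, the numbers $w_0,w_1$ are both zero or both positive. Group the nonzero terms by the ratio $\rho=w_1/w_0$. Each group is a positive multiple of

$$(1-p+p\rho)\,\psi_1\!\left(\frac{p\rho}{1-p+p\rho}\right).$$

If $\rho\ne1$, this rational function has a pole of order $d-1$ at $p=1/(1-\rho)$, and no other group has a pole there. Thus a letter whose row varies along the segment can satisfy (14) for only finitely many $p$.

For every remaining $p$, a greedy prior $Q$ uses only rows that are constant along the segment. Then, for all $p'\in[0,1]$,

$$\psi_1(p)=I(Q,W_{\lambda^{p'}})\le\psi_1(p').$$

So $\psi_1$ attains its minimum at all but finitely many points, and is constant. This is a contradiction. Fix $k\in\{1,2\}$ such that $\psi=\psi_k$ is not a polynomial.

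**Step 2: Letters used together are equivalent.** Let $Q\in\mathcal Q(\lambda)$, and let $x,x'$ lie in its support. Let $\nu_x$ be the law of the posterior $\lambda_{x,Y}$, and put $\nu=\nu_x-\nu_{x'}$. For $a\in[0,1]^{\mathcal S}$, apply (13) to

$$K(\cdot|s)=(1-a_s)(\lambda^0)^{\otimes k}+a_s(\lambda^1)^{\otimes k}.$$

This gives $\int\psi(\langle\alpha,a\rangle)\,\nu(d\alpha)=0$.

The next argument is the one used for non-polynomial ridge functions in [21]. Take $a_s=t+\varepsilon b_s$, with $b\in\mathbb R^{\mathcal S}$. Integrate over $t$ against a smooth function $\chi$ with compact support in $(0,1)$. Changing variables and differentiating $\ell$ times at $\varepsilon=0$ gives

$$\int\langle\alpha,b\rangle^\ell\,\nu(d\alpha)\cdot\int_0^1\psi(t)\chi^{(\ell)}(t)\,dt=0.$$

Since $\psi$ is continuous and not a polynomial, for each $\ell$ the second factor is nonzero for some $\chi$. All moments of the finitely supported measure $\nu$ therefore vanish, so $\nu_x=\nu_{x'}$.

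The noise is a one-to-one function of the posterior. In state $s$, the posterior $\alpha$ has probability $\nu_x(\alpha)\alpha_s/\lambda_s$. Hence $x$ and $x'$ are equivalent.

**Step 3: If $P_\theta$ varies with $\theta$, letters used together give each output the same noise.** Let $x,x'$ be as above. Suppose that $y$ is possible under both, and that $\alpha=\lambda_{x,y}$ differs from $\alpha'=\lambda_{x',y}$. For a greedy prior, the last term of (3) vanishes. Thus $P_{\alpha K}=P_{\alpha'K}$ for every continuation of length one.

Choose $b$ with $\langle\alpha,b\rangle=0$ and $\langle\alpha',b\rangle=1$. Let $\theta^t$, $0\le t\le1$, be any segment in $\Delta$. For $0<t<1$ and small $|\varepsilon|$, take $K(\cdot|s)=\theta^{t+\varepsilon b_s}$. Then $P_{\theta^t}=P_{\theta^{t+\varepsilon}}$. So $P_\theta$ is locally constant inside every segment, and by continuity it is constant on $\Delta$.

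Consequently, if $P_\theta$ is not constant, $z(x,y)$ depends only on $y$ as $x$ ranges over the support of $Q$. This assigns a noise *label* to every output, because $Q$ produces the full-support distribution $P_\lambda$.

**Step 4: The structure does not depend on $\lambda$.** By convexity, the union of the supports of the priors in $\mathcal Q(\lambda)$ is itself the support of a greedy prior. Hence each $\lambda$ determines one equivalence class of letters. When $P_\theta$ is not constant, it also determines one labeling of the outputs.

Let $\lambda_i\to\lambda$ in $\Delta^\circ$. Along a subsequence, greedy priors $Q_i$ converge to some $Q\in\mathcal Q(\lambda)$. Eventually the support of $Q_i$ contains that of $Q$, so the class and the labeling at $\lambda_i$ agree with those at $\lambda$. Both are therefore locally constant, and hence constant on the connected set $\Delta^\circ$.

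Let $\Xi$ be the set of all letters used by greedy priors. Its letters are equivalent. Either $P_\theta$ is constant, or $z(x,y)$ depends only on $y$ for $x\in\Xi$.

**Step 5: $\Xi$ is sufficient.** Let $F^\Xi$ denote feedback capacity with inputs restricted to $\Xi$. Use induction on the length of $\mu$, the case of length zero being trivial. If the first marginal $\lambda$ of $\mu$ has full support, write $\mu=\lambda\circ K$ and take $Q\in\mathcal Q(\lambda)$. The induction hypothesis, and Lemma 2 for the restricted family, give

$$F(\mu)=I(Q,W_\lambda)+\sum_{x,y}Q(x)W_\lambda(y|x)F^\Xi(\lambda_{x,y}K)\le F^\Xi(\mu).$$

Continuity extends this to all $\mu$, and the reverse inequality is trivial. In particular, the restriction has the same capacities and optimal output distributions as the original family. By Step 4, it is of additive type or of fading type. ∎

### C. Proof of Lemma 5

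Block $b=1,2,\dots$ carries the next $b$ message bits. Each of its $2^b$ candidate messages generates its own actions and inputs by following the rule, using fresh common randomness at each time. For this purpose, the past of a candidate consists of the inputs decoded in earlier blocks, its own inputs in the current block, and the actual outputs. On impossible pasts the rule is defined arbitrarily. The transmitter sends the inputs of the true candidate, always computed from the true past. The two ends agree on this past until the first decoding error.

The score of a candidate is the sum of its log-metrics within the block. The block ends when some score reaches

$$\tau_b=b+\log\big(3b(b+1)/\epsilon\big),$$

and a candidate that reaches it is decoded. The transmitter reproduces this decision through the feedback.

For a wrong candidate, the fresh action and input are independent of $Y_t$ given the past. Since $\sum_xQ(x)\phi(x,y)\le1$, the product of its metrics is a nonnegative supermartingale starting at one. The probability that it ever reaches $2^{\tau_b}$ is at most $2^{-\tau_b}$. Summing over candidates and blocks bounds the probability of any error by $\epsilon/3$.

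Suppose there is no error, and $B$ blocks have ended by time $n$. Then $D=B(B+1)/2$ bits have been decoded. The true candidate scores at most $\tau_b+\log(n+1)$ in block $b$, including the unfinished block. Hence

$$\Lambda_n\le\sum_{b\le B+1}\big(\tau_b+\log(n+1)\big)\le D+O\big((B+1)\log(n+1)\big).$$

If $D\ge n\log(n+1)$, then $D\ge\Lambda_n$. Otherwise $B=O(\sqrt{n\log(n+1)})$, and the stated bound follows. ∎

### D. Proofs of Corollaries 1.2 and 1.3

*Corollary 1.2.* In both cases the family is irredundant and contains a nonsingular matrix. Let $\lambda$ be uniform.

Suppose first that the family is flat, and let $Q$ achieve $C(\lambda)$. With $X\sim Q$ independent of $S\sim\lambda$,

$$C(\lambda)=I(X;Y)\le I(X;Y|S)\le\sum_s\lambda_sC(W_s)=C(\lambda).$$

Thus $Q$ is optimal in every state, and $I(X;S|Y)=0$. The latter means that the noise depends only on $y$ on the support of $Q$. So $I(Q,W_\theta)$ is affine in $\theta$, and $Q$ is optimal for every $\theta$. By irredundancy, $Q$ has full support.

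In both the flat case and the fading case, therefore, $W_s(y|x)=r_s(y)W_\lambda(y|x)$ for some functions $r_s$. Since one $W_s$ is nonsingular, so is $W_\lambda$. The equations $\sum_yW_\lambda(y|x)r_s(y)=1$ force $r_s\equiv1$. All the channels would then be equal, contrary to assumption. Hence the family is universal exactly when it is of additive type.

In the binary case, some row depends on the state, so its two outputs have different noises. Equivalence forces the other row to have the same two entries, either in the same order for all states or in the opposite order for all states. The first alternative gives zero capacity. The second gives binary symmetric channels, which are of additive type.

In the deterministic case, a common optimal output distribution must be uniform, so every $f_s$ is a bijection. Equivalence says that the partition of the states by the value of $f_s(x)$ is the same for all $x$. Distinct maps must therefore differ at every input. Conversely, in a Latin rectangle the noise identifies the state, so all letters are equivalent. Every row of $W_\theta$ has entropy $H(\theta)$, so the uniform input is optimal and gives a uniform output. ∎

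*Corollary 1.3.* Only the converse needs proof. In episode $i$ of Section V-B, consider $U_n$ with $n=N_{i+1}$, and pad each test channel to this length with independent states of law $\lambda_0$. The outputs during the padding are independent of the message and of all earlier observations. A decoder at the end of the test channel can simulate them from common randomness.

Lemma 3 therefore bounds the good-put of $U_n$ at time $n$. The reference systems keep their outputs until that time, so the rest of the argument is unchanged. ∎
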